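# Lower and Upper Bounds for Compact LP Relaxations of Restricted Santa Claus

Claude

*Autonomous unpublished manuscript*

## Abstract

In the restricted Santa Claus problem, each job has a size and a set of allowed machines, and the smallest machine load is to be maximized. Jansen and Rohwedder introduced polynomial size relaxations $\mathrm{LP}_r$ for this problem, in which configurations must be integral only on jobs larger than $1/r$ times the target. They showed that the integrality gap of $\mathrm{LP}_4$ lies between $5/2$ and $4$.

Our main result is a family of instances on which the gap of $\mathrm{LP}_4$ is at least $11/4-\varepsilon$, for every $\varepsilon>0$. The same method gives a lower bound of $3$ for $\mathrm{LP}_2$ and $\mathrm{LP}_3$, and one strictly above $5/2$ for every fixed $r$. We complement these examples with a non-constructive upper bound of $7/2$ for all $r\ge2$. Hence neither of the earlier bounds for $\mathrm{LP}_4$ is tight.

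**Keywords and phrases** Linear programming, integrality gap, max-min allocation, Santa Claus

## 1 Introduction

Let $\mathcal J$ be a set of jobs and $\mathcal M$ a set of machines. Job $j$ has a size $p_j>0$ and must be placed on a machine of $\Gamma(j)\subseteq\mathcal M$. The load of a machine is the total size placed on it. The restricted Santa Claus problem, or Max-min for short, asks for an allocation whose smallest load is as large as possible. We call this value OPT.

Much of the work on this problem concerns the configuration LP of Bansal and Sviridenko [5]. Its integrality gap was bounded by $4$ in [3], by $3.534$ in [8], and recently by $3.4$ in [6]. Jansen and Rohwedder [10] found that the bound $4$ survives when configurations may contain fractions of all jobs up to a quarter of the target. The resulting relaxation $\mathrm{LP}_4$ has polynomial size and can be solved exactly. They also showed that its gap is at least $5/2$. We know of no later improvement of either bound for $\mathrm{LP}_4$.

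In this paper we raise the lower bound to $11/4$. The example in [10] rests on counting: some pair of machines has to share five equal jobs. Our instances are built in stages from *decoys*. A decoy offers a set of jobs that the LP can still use in full with a small weight, although an integral allocation can take only a little from it. Each stage uses many copies of one decoy to build a more valuable one, until the value reaches the target.

We also lower the upper bound to $7/2$, and this holds already for $\mathrm{LP}_2$. The proof is topological and does not yield an efficient rounding procedure. The exact gaps remain open. In particular, we do not know whether they are $11/4$ for $\mathrm{LP}_4$ and $3$ for $\mathrm{LP}_2$ and $\mathrm{LP}_3$.

**Notation.** For a set $S$ of jobs, $p(S)$ is its total size and $\mathbf 1_S$ its indicator vector. The unit vector of job $j$ is $e_j$. The *value* of a vector $\chi$ is $p\cdot\chi=\sum_jp_j\chi_j$. We put $a^+=\max\{a,0\}$ and $n=|\mathcal J|+|\mathcal M|$.

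### 1.1 Linear programming relaxations

Fix an integer $r\ge1$ and a target $T>0$. A job is *big* if $p_j>T/r$ and *small* otherwise. An *option* is a vector $\chi\in[0,1]^{\mathcal J}$ of value at least $T$ that is integral on the big jobs.

▶ **Definition 1** ($\mathrm{LP}_r$ [10])**.** A matrix $x$ is feasible for $\mathrm{LP}_r$ at $T$ if

- each row $(x_{i,j})_{j\in\mathcal J}$ is a convex combination of options,
- $x_{i,j}=0$ whenever $i\notin\Gamma(j)$, and
- $\sum_ix_{i,j}\le1$ for every job $j$.

The integrality gap is the supremum of $T/\mathrm{OPT}$ over all instances and feasible targets. It does not increase with $r$. The configuration LP is obtained by admitting only $0/1$ options.

### 1.2 Other related work

Davies, Rothvoss and Zhang [7] obtained a $(4+\varepsilon)$-approximation from a related compact LP.

Upper bounds for the configuration LP transfer to $\mathrm{LP}_r$ at a loss of $r/(r-1)$: decompose each option into options with at most one fractional coordinate, and drop that coordinate. With [6], this gives more than $4.5$ for $\mathrm{LP}_4$, and it reaches $7/2$ only at $r=35$.

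Our groups of machines correspond to the clusters of [5]. The square in Section 3 is the familiar four-cycle without a rainbow matching. Gluing copies of small obstructions is an established technique for independent transversals [9, 12].

Our upper bound follows the topological approach of Haxell and Szabó [8], which is also used in [6], and the exact sequence arguments of Meshulam [11]. To cope with fractional options, we let some vertices of the complex ask for any two jobs of a set, without fixing which two.

### 1.3 Our contribution

All statements concern restricted Max-min.

▶ **Theorem 2.** *The integrality gap of $\mathrm{LP}_4$ is at least $11/4$, even on instances with five job sizes.*

▶ **Theorem 3.** *The integrality gaps of $\mathrm{LP}_2$ and $\mathrm{LP}_3$ are at least $3$. For every $r\ge1$, the gap of $\mathrm{LP}_r$ is at least $105r/(42r-1)>5/2$.*

▶ **Theorem 4.** *If $\mathrm{LP}_2$ is feasible at $T$, then some allocation gives every machine a load greater than $2T/7$. Thus the gap of $\mathrm{LP}_r$ is at most $7/2$ for all $r\ge2$.*

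▶ **Corollary 5.** *For every instance and target $T$ there is a linear program with $O(n^3)$ variables and constraints that is feasible if $\mathrm{OPT}\ge T$ and infeasible if $\mathrm{OPT}\le2T/7$. It can be written down in polynomial time.*

For the corollary, raise all sizes in $(T/2,T)$ to $T$ and take $\mathrm{LP}_2$. At most one big job per option is then needed, so the formulation of [10, Section 2 and Appendix B] has size $O(n^3)$. A machine that receives a raised job has true load above $T/2$. Hence the guarantee of Theorem 4 also holds for the original sizes.

## 2 Groups and decoys

In this section and the next, $T>1$, and the aim is a feasible instance with $\mathrm{OPT}\le1$.

A *group* is a probability distribution on finitely many options. Given several groups, the *usage* of job $j$ is the sum over the groups of the expectation of $\chi_j$. A *system* consists of finitely many jobs and groups such that every job has usage at most $1$.

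A *solution* of a system selects, for every group, one of its options $\chi$ and a set $S\subseteq\operatorname{supp}(\chi)$ with $p(S)>1$. The selected sets must be pairwise disjoint.

▶ **Lemma 6.** *If some system has no solution, then the gap of $\mathrm{LP}_r$ is at least $T$.*

**Proof.** Discard all jobs of usage $0$. For a group with $g$ options, create one machine per option and allow on it the support of that option. Add $g-1$ new jobs of size $T$, allowed on exactly these $g$ machines.

The machine of an option $\chi$ with probability $\lambda$ puts weight $\lambda$ on $\chi$. It spreads the weight $1-\lambda$ evenly over the unit vectors of the $g-1$ new jobs. The numbers $1-\lambda$ sum to $g-1$ within the group, so each new job is used exactly once. Thus $\mathrm{LP}_r$ is feasible at $T$.

In any allocation, each group has a machine that receives none of its new jobs. If all loads exceeded $1$, these machines would give a solution of the system. Hence $\mathrm{OPT}\le1$. ◀

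▶ **Definition 7** (Decoy)**.** A *decoy of value $v$* is a system with a distinguished set $F$ of jobs such that

1. $p(F)\ge v$,
2. every job of $F$ has usage strictly less than $1$, and
3. in every solution, the unused jobs of $F$ have total size at most $1$.

A decoy lets a group use a vector whose value falls short of the target. Let $\chi\in[0,1]^{\mathcal J}$ be integral on the big jobs, let $p\cdot\chi\ge T-v$, and suppose the group is to use $\chi$ with probability $\lambda$.

To *attach* the decoy to $\chi$, add $N$ new disjoint copies of it, with distinguished sets $F_1,\dots,F_N$. Give the group the options $\chi+\mathbf 1_{F_1},\dots,\chi+\mathbf 1_{F_N}$, each with probability $\lambda/N$. By property 2, we can choose $N$ so that all usages in the copies stay at most $1$.

▶ **Lemma 8.** *If a solution selects an option $\chi+\mathbf 1_{F_\ell}$, then the corresponding set contains a job of $\operatorname{supp}(\chi)$. In particular, a decoy of value $T$ shows that the gap of $\mathrm{LP}_r$ is at least $T$.*

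**Proof.** The groups of the $\ell$-th copy leave total size at most $1$ in $F_\ell$, whereas the selected set has size greater than $1$. For the second claim, form a group by attaching the decoy to $\chi=0$ with $\lambda=1$. This system has no solution, so Lemma 6 applies. ◀

## 3 Lower bounds

### 3.1 Two gadgets

Both gadgets take a *supplement* $\psi$. This is a vector with entries in $[0,1]$ that is integral on big jobs and supported on a given job set $D$. Each gadget forces a job of $D$ to be used.

**The square.** Let $p\cdot\psi\ge T-2$. Arrange four new jobs of size $1$ in a $2\times2$ array, and create two groups. The first uses $\psi$ plus the indicator of a uniformly random row. The second uses $\psi$ plus the indicator of a uniformly random column. In this gadget we also allow $\psi$ to be drawn at random from finitely many such supplements.

▶ **Lemma 9.** *In the square, each new job has usage $1$, and the usage on $D$ is $2\,\mathbb E[\psi]$. Every solution uses a job of $D$.*

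**Proof.** Each group contributes $1/2$ to the usage of each new job and $\mathbb E[\psi]$ to the usage on $D$. If a solution avoids $D$, the first group takes a whole row and the second a whole column. These intersect. ◀

**The triples.** Let $T\le3$, suppose that a decoy of value $v$ exists, and let $p\cdot\psi\ge T-1-v$. Take nine new jobs of size $1$, divided into three triples.

A *root group* uses the indicator of a uniformly random triple. Each triple also has two groups of its own. Each of these picks a job $j$ of the triple uniformly at random and uses $e_j+\psi$ with the decoy attached.

▶ **Lemma 10.** *In the triples gadget, each of the nine jobs has usage $1$, and the usage on $D$ is $6\psi$. Every solution uses a job of $D$.*

**Proof.** Each of the nine jobs gets usage $1/3$ from each of three groups, and six groups use $\psi$.

In a solution, the root group takes at least two jobs of one triple. By Lemma 8, each of the two groups of that triple takes a job from the triple or from $D$. At most one job of the triple is left for them. ◀

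### 3.2 Lower bound ($\mathrm{LP}_4$)

**Proof of Theorem 2.** Let $r=4$ and $8/3<T<11/4$. Then all jobs of size at most $2/3$ are small. We build three decoys in turn.

*Value $3/2$.* Let $F$ consist of three jobs of size $1/2$. Apply the square with $D=F$ and
$$\psi=\tfrac23(T-2)\,\mathbf 1_F,$$
which has value $T-2$. Each job of $F$ has usage $\frac43(T-2)<1$. By Lemma 9, every solution uses one of these jobs and so leaves size at most $1$. This is a decoy of value $3/2$.

*Value $5/3$.* Let $F=\{a,b,c\}$ with $p_a=p_b=2/3$ and $p_c=1/3$. Create one group, which uses
$$\chi=\tfrac34\left(T-\tfrac32\right)(e_a+e_b)$$
with the first decoy attached. This is possible because $p\cdot\chi=T-3/2$. The usage is below $15/16$ on $a$ and $b$, and it is $0$ on $c$. By Lemma 8, every solution uses $a$ or $b$ and so leaves size at most $1$. This is a decoy of value $5/3$.

*Value $3$.* Let $h$ be a job of size $1/2$. Apply the triples gadget with the second decoy, $D=\{h\}$ and
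$$\psi=2\left(T-\tfrac83\right)e_h,$$
which has value $T-1-5/3$. The usage of $h$ is $12(T-8/3)<1$. By Lemma 10, every solution uses $h$. Take six disjoint copies of this system, and let $F$ consist of the six copies of $h$. This is a decoy of value $3>T$.

By Lemma 8, the gap is at least $T$. The instance has only the sizes $1/3$, $1/2$, $2/3$, $1$ and $T$. Letting $T$ tend to $11/4$ completes the proof. ◀

### 3.3 Lower bound (other thresholds)

**Proof of Theorem 3.** First let $r=3$ and $2<T<3$. Let $F$ consist of three jobs of size $T/3$, which are small. Add a job $a$ of size $1-T/3$ and one group with the single option
$$e_a+\left(\tfrac43-\tfrac1T\right)\mathbf 1_F.$$
Its value is $T$, and $4/3-1/T<1$. The job $a$ and one job of $F$ have total size exactly $1$, so every solution uses at least two jobs of $F$. This is a decoy of value $T$. Hence the gap of $\mathrm{LP}_3$, and with it that of $\mathrm{LP}_2$, is at least $3$.

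Now let $r$ be arbitrary. We begin at the target $5/2$. Apply the square to three jobs of size $1/2$, with $\psi$ the unit vector of a uniformly random one of them. This gives a decoy of value $3/2$ whose distinguished jobs have usage $2/3$.

Use this decoy in the triples gadget with $D=\emptyset$ and $\psi=0$. Each of the $18$ attachments has $\lambda=1/3$, so $N=1$ suffices. By Lemma 10, the resulting system has no solution. All its options are integral, and it has $6+2\cdot18=42$ groups besides the root.

Let $5/2<T<105r/(42r-1)$. Add a small job $h$ of size $T/r$, and give it the coordinate $r(T-5/2)/T$ in every option of those $42$ groups. The options of the root have value $3$, so all options now have value at least $T$. The usage of $h$ is $42r(T-5/2)/T<1$, and every solution uses $h$. Thus $r$ disjoint copies form a decoy of value $T$, and Lemma 8 applies. ◀

## 4 Proof of the upper bound

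Scale the instance so that $T=7/2$. We must give every machine a load greater than $1$. Call a job *heavy* if $p_j>1$, *medium* if $1/2<p_j\le1$, and *light* otherwise.

### 4.1 Criterion for an allocation

All simplicial complexes are finite and contain the empty face. Let $\eta(K)$ be the least $k\ge0$ with $\widetilde H_{k-1}(K;\mathbb Q)\ne0$, or $\infty$ if there is none. A complex with a vertex has $\eta\ge1$, a cone has $\eta=\infty$, and $\eta$ is additive under joins. We use the homological form of the topological Hall theorem.

▶ **Theorem 11** ([2, 11])**.** *Let the vertices of a complex be partitioned into classes $V_i$, $i\in\mathcal M$. Suppose that for every nonempty $U\subseteq\mathcal M$, the subcomplex induced on $\bigcup_{i\in U}V_i$ has $\eta\ge|U|$. Then some face meets every class.*

▶ **Lemma 12.** *Let $K\subseteq K'$ be complexes. Suppose that the faces in $K'\setminus K$ are partitioned into classes $\{A\cup\tau:\tau\in N_A\}$, where $N_A$ is a complex with no vertex in $A$. Suppose also that removing any element of $A$ from such a face gives a face of $K$. Then*
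$$\eta(K)\ge\min\Big\{\eta(K'),\ \min_A\big(|A|-1+\eta(N_A)\big)\Big\},\tag{1}$$
$$\eta(K')\ge\min\Big\{\eta(K),\ \min_A\big(|A|+\eta(N_A)\big)\Big\}.\tag{2}$$

**Proof.** The relative chain complex of $(K',K)$ is the direct sum of the augmented chain complexes of the $N_A$, each shifted by $|A|$. Hence $H_k(K',K)\cong\bigoplus_A\widetilde H_{k-|A|}(N_A)$. Both bounds follow from the exact sequence
$$H_{k+1}(K',K)\to\widetilde H_k(K)\to\widetilde H_k(K')\to H_k(K',K).\qquad◀$$

### 4.2 Requests

A *request* $v$ asks for a specified set of light jobs, together with any $d_v$ jobs from a set $L_v$ of medium jobs. Given a family of requests and a job set $W$, let $K(W)$ be the complex of subfamilies that can be served by disjoint subsets of $W$. A request is *alive* if it is a vertex of $K(W)$. When $W$ is fixed, we replace each $L_v$ by $L_v\cap W$.

We will weaken one request step by step until it asks for nothing, at which point the complex is a cone. The next lemma describes such a step.

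▶ **Lemma 13.** *Let $c$ be an alive request with no light jobs and with $d_c\ge1$. Let $K'$ arise from $K=K(W)$ by lowering $d_c$ by one. Then Lemma 12 applies with $N_A=K(W\setminus R_A)$, where each pair $A,R_A$ has the following properties.*

1. *$A$ is a face of $K'$, $c\in A$, and $|A|\ge2$.*
2. *$R_A$ is the set of jobs used to serve $A$ in $K'$.*
3. *$L_v\subseteq R_A$ for all $v\in A$.*

**Proof.** Using the old demands, define
$$\delta(A)=\sum_{v\in A}d_v-\Big|\bigcup_{v\in A}L_v\Big|.$$
Let $\sigma\in K'\setminus K$. The light jobs requested in $\sigma$ are available and cause no conflict. So, by Hall's theorem, the maximum of $\delta$ over subsets of $\sigma$ is $1$, and every maximizer contains $c$.

Since $\delta$ is supermodular, the maximizers are closed under intersection. Call the smallest one, $A$, the *core* of $\sigma$. As $c$ is alive, $|A|\ge2$. By minimality, $d_v\ge1$ for all $v\in A$.

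Because $\delta(A)=1$, serving $A$ in $K'$ uses all of $\bigcup_{v\in A}L_v$. Let $R_A$ be this union together with the light jobs requested by $A$. Then $\sigma\setminus A\in K(W\setminus R_A)$, and no member of $A$ is a vertex of that complex.

Conversely, let $\tau\in K(W\setminus R_A)$. Then $A\cup\tau\in K'\setminus K$. Its core is $A$, because $A$ is a minimal set with $\delta=1$. Thus the cores partition $K'\setminus K$ as required. Removing an element of the core leaves no subset with $\delta=1$, and so gives a face of $K$. ◀

By property 3, $c$ is not a vertex of $N_A$. Therefore $N_A$ is unaffected by any earlier weakening of $c$.

### 4.3 Analysis (pairs of medium jobs)

Sizes play no role in the following lemma. We write $|\chi|=\sum_j\chi_j$.

▶ **Lemma 14.** *Let $V$ be a family of requests, each asking only for any two jobs of a set $L_v\subseteq W$. Take finitely many vectors $\chi\in[0,1]^W$, each supported in some $L_v$, and weights $\lambda_\chi\ge0$ with $\sum_\chi\lambda_\chi\chi\le\mathbf 1_W$. Then*
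$$\eta(K(W))\ge\tfrac25\Psi,\qquad\text{where }\Psi=\sum_\chi\lambda_\chi(|\chi|-1)^+.$$

**Proof.** We use induction on $|V|+|W|$ and may assume $\Psi>0$. Deleting a set $R$ of jobs, along with these coordinates of the vectors, lowers $\Psi$ by at most $|R|$.

**Case 1: there are distinct $c,v$ with $L_v\subseteq L_c$, $|L_c|=3$ and $|L_v|\ge2$.** Removing $v$ from the family keeps all vectors admissible. By induction, the complex without $v$ has $\eta\ge\frac25\Psi$.

Now consider the link of $v$. If $|L_v|=2$, it is the complex of $V\setminus\{v\}$ after deleting $L_v$.

If $|L_v|=3$, the link consists of the subfamilies of $V\setminus\{v\}$ that can be served with at most one job of $L_v$. It is therefore obtained by merging these three jobs into one, which belongs to every $L_u$ that met $L_v$. In each vector, replace the three coordinates by their average.

In both subcases the hypotheses are preserved, and $\Psi$ drops by at most $2$. By induction, the link has $\eta\ge\frac25(\Psi-2)$. Inequality (2) with $A=\{v\}$ gives the claim.

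In the remaining two cases we choose an alive request $c$ and apply Lemma 13 twice, ending with a cone. By (1) and induction, it suffices to show that deleting any of the sets $R_A$ lowers $\Psi$ by at most $\frac52(|A|-1)$. We have $|R_A|=2|A|-1$ in the first application and $|R_A|=2|A|-2$ in the second. So the required bound holds unless
$$|A|=2\quad\text{and}\quad|R_A|=3.\tag{3}$$

**Case 2: Case 1 does not apply, and $|L_c|\ge3$ for some $c$.** Choose this $c$. Under (3) we would have $A=\{c,v\}$ and $L_v\subseteq R_A=L_c$, with $v$ alive. That is Case 1, so (3) does not occur.

**Case 3: $|L_v|\le2$ for all $v$.** View the two-element sets $L_v$ as the edges of a graph. Give each edge the sum of $\lambda_\chi(|\chi|-1)^+$ over the vectors whose support is that edge. Since $\chi_a+\chi_b-1\le\min\{\chi_a,\chi_b\}$, this is a fractional matching of value $\Psi$.

Every graph has a half-integral maximum fractional matching [4]. Replace the vectors by the indicators of the edges, weighted by such a matching. This does not decrease $\Psi$, so it is enough to prove the claim for the new vectors.

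Choose $c$ so that its edge has weight at least $1/2$. Both ends of this edge lie in $R_A$. Under (3), the edges meeting $R_A$ therefore have total weight at most $3-1/2=5/2$, as required. ◀

Case 3 is a weak form of a bound of Aharoni, Berger and Meshulam [1].

### 4.4 Analysis (all jobs)

Each machine $i$ has the following requests, formed from the jobs allowed on $i$.

- It has one *pair request*, for any two medium jobs.
- It has one *fixed request* for each inclusion-minimal set $B$ with $p(B)>1$ that contains a light job.

By minimality, such a set $B$ has $p(B)\le3/2$ and contains no heavy job and at most one medium job. So it is a request with $d_v=|L_v|\le1$. Serving a request of either kind uses total size greater than $1$ and at most $2$.

Fix a feasible solution of $\mathrm{LP}_2$, and write its $i$-th row as the expectation of a random option $\chi^i$. Fix $U\subseteq\mathcal M$, and let $K(W)$ refer to the requests of the machines in $U$. For a set $W$ of light and medium jobs, define
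$$\Phi(W)=\sum_{i\in U}\mathbb E\Big[\Big(\sum_{j\in W}p_j\chi^i_j-1\Big)^+\Big].$$
The LP uses every job at most once, so $\Phi(W\setminus R)\ge\Phi(W)-p(R)$.

▶ **Lemma 15.** *For every such $W$, we have $\eta(K(W))\ge\frac25\Phi(W)$.*

**Proof.** We use induction on $|W|$.

**Case 1: some fixed request $c$ is alive.** Remove the jobs from this request one at a time, starting with the light ones. The last complex is a cone. We show that each step satisfies Lemma 12 with $N_A=K(W\setminus R_A)$, where $R_A\ne\emptyset$ and
$$p(R_A)\le\tfrac52(|A|-1).\tag{4}$$
Induction then gives $|A|-1+\eta(N_A)\ge\frac25\Phi(W)$, and (1) proves the claim.

Suppose that the step removes a light job $j$, after which $c$ asks for the set $B'$. Every new face contains $c$ and exactly one other request $v$ that asks for $j$. This $v$ is a fixed request, say for the set $B_v$. Put $A=\{c,v\}$ and $R_A=B'\cup B_v$.

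The new faces containing $A$ are exactly the sets $A\cup\tau$ with $\tau\in K(W\setminus R_A)$. Neither $c$ nor $v$ is a vertex of $K(W\setminus R_A)$, since $j\in R_A$. Removing either of them from a new face gives an old face. By minimality $p(B')\le1$, so $p(R_A)\le1+3/2$, which is (4).

If the step removes the medium job, it is the last step and Lemma 13 applies. Now $c$ asks for nothing, so $R_A$ consists of the jobs that serve $A\setminus\{c\}$. Thus $p(R_A)\le2(|A|-1)$.

**Case 2: no fixed request is alive.** Consider an option $\chi$ of a machine $i\in U$ with $\sum_{j\in W}p_j\chi_j>1$. Let $S$ be the set of jobs in $W$ that are allowed on $i$. Since $p(S)>1$ and no fixed request is alive, $S$ contains a medium job.

Let $a$ be the largest medium size in $S$. The light jobs of $S$ have total size at most $1-a$. Otherwise these jobs and a job of size $a$ would contain the set of a fixed request. Writing $t$ for the sum of $\chi_j$ over the medium jobs of $W$, we obtain
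$$\sum_{j\in W}p_j\chi_j-1\le at+(1-a)-1\le(t-1)^+.$$

Restrict all options of machines in $U$ to the medium jobs of $W$, and weight them by their probabilities. These vectors satisfy the hypotheses of Lemma 14, with $\Psi\ge\Phi(W)$. Only pair requests are alive, so that lemma gives the claim. ◀

**Proof of Theorem 4.** Give each machine one further request for each heavy job allowed on it, asking for that job alone. Consider the complex of all families of requests that can be served disjointly, with its vertices partitioned by machine.

Fix a nonempty $U\subseteq\mathcal M$. Let $h$ be the number of heavy jobs allowed on some machine of $U$, and let $W$ be the set of all light and medium jobs. The subcomplex induced by $U$ is the join of $K(W)$ with $h$ nonempty discrete complexes. By Lemma 15, it has $\eta\ge h+\frac25\Phi(W)$.

For an option $\chi$, let $\theta$ be the sum of its heavy coordinates. We claim that
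$$\Big(\sum_{j\in W}p_j\chi_j-1\Big)^+\ge\tfrac52(1-\theta).$$
This is clear for $\theta\ge1$. If $\theta<1$, every heavy job in the support of $\chi$ is fractional and so has size at most $T/2=7/4$. The left side is then at least $\frac52-\frac74\theta$, which proves the claim.

The expectations of $\theta$ sum to at most $h$ over the machines of $U$. Hence $\Phi(W)\ge\frac52(|U|-h)$, and the induced subcomplex has $\eta\ge|U|$.

By Theorem 11, we can serve one request of every machine with pairwise disjoint sets of jobs. Placing the remaining jobs on arbitrary allowed machines gives an allocation in which every load exceeds $1=2T/7$. ◀
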